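# The Optimal Width for Linear Convergence of Gradient Descent with Random Backpropagation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a neural network by sending errors backward through fixed random weights, avoiding the weight symmetry that makes backpropagation biologically implausible. Song, Xu and Lafferty (2021) proved that it converges linearly on two-layer networks of width $p\gtrsim n^4\log p/\gamma^4$, where $n$ is the sample size and $\gamma$ bounds the least eigenvalue of the feature Gram matrix from below. We show that the correct worst-case order is $n^2/\gamma^2$. Under the same assumptions, the same rate holds once $p\gtrsim n\max(1,\|X\|^2)/\gamma^2$, where $X$ is the data matrix. This is always $O(n^2/\gamma^2)$, with no logarithmic factor. Conversely, we construct examples in which the rate fails when $p$ is a small constant times $n^2/\gamma^2$, even with $\gamma=n^{-o(1)}$. Training only the output layer achieves the rate at width $O((n/\gamma)\log n)$, so the quadratic cost is caused by the random feedback itself.

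## 1 Introduction

Backpropagation requires each neuron to know the synaptic weights that lie downstream of it, which is a basic obstacle to viewing it as a model of learning in the brain. Lillicrap et al. (2016) found that networks still learn when the backward pass uses fixed random weights. Their algorithm, feedback alignment, has led to many variants, beginning with the direct feedback of Nøkland (2016). Its updates are not the gradient of a loss, so even convergence of the training error needs an explanation.

Convergence is understood for linear networks (Lillicrap et al., 2016; Girotti et al., 2021) and for matrix factorization (Garg and Vempala, 2022). Refinetti et al. (2021) describe the dynamics in teacher–student models. Other guarantees rely on an initial agreement between forward and backward weights (Boopathy and Fiete, 2022; Robertson and Koyejo, 2024), or adapt the feedback during training (Caillon et al., 2026). For the original algorithm on a nonlinear network, with independent Gaussian weights and arbitrary data, the best width bound we know is the fourth-power bound of Song, Xu and Lafferty (2021).

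For true gradient descent, kernel analyses (Jacot et al., 2018; Du et al., 2019) have been sharpened considerably. The closest result to ours is that of Oymak and Soltanolkotabi (2020). They train the hidden layer at width of order $n\|X\|^2/\lambda^2$, where $\lambda$ bounds the least eigenvalue of that layer's kernel. Under random feedback this kernel is indefinite, so their argument does not apply.

In this paper we determine, up to a constant factor, the worst-case width needed in the convergence theorem of Song et al. We also improve their convergence theorem for the regularized algorithm.

## 2 Problem Statement and Overview of Results

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, and $X$ has rows $x_i^\top$. The network is
$$f(x)=\frac1{\sqrt p}\sum_{r=1}^p\beta_r\psi(w_r^\top x).$$
Let $f(t)\in\mathbb R^n$ be its outputs on the data at step $t$, and let $e(t)=f(t)-y$. Feedback alignment with step size $\eta>0$ and backward weights $b\in\mathbb R^p$ is the iteration
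$$
\begin{aligned}
w_r(t+1)&=w_r(t)-\frac{\eta b_r}{\sqrt p}\sum_i e_i(t)\,\psi'(w_r(t)^\top x_i)\,x_i,\\
\beta_r(t+1)&=(1-\eta\lambda(t))\beta_r(t)-\frac{\eta}{\sqrt p}\sum_i e_i(t)\,\psi(w_r(t)^\top x_i).
\end{aligned}\tag{2.1}
$$
The entries of $W(0)=(w_1(0),\dots,w_p(0))^\top$, $\beta(0)$ and $b$ are independent standard Gaussians. The regularization rates $\lambda(t)\ge0$ are zero unless stated otherwise. With $\|\cdot\|$ the Euclidean or operator norm, define
$$\overline G_{ij}=\mathbb E_{w\sim N(0,I_d)}\,\psi(w^\top x_i)\psi(w^\top x_j),\qquad \Lambda=\max(1,\|X\|^2).$$

Suppose that $\lambda_{\min}(\overline G)\ge\gamma$. Theorem 3.2 of Song et al. states that, with probability $1-\delta$, every step contracts the error by the factor $1-\eta\gamma/4$, provided
$$p\ge\max\Big(C_1\frac{n^2}{\delta\gamma^2},\;C_2\frac{n^4\log p}{\gamma^4}\Big).\tag{2.2}$$
Our first result shows that the second condition can be deleted.

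- The same contraction holds for $p\gtrsim n\Lambda/\gamma^2$, and $\Lambda=O(n)$ for all bounded data (Theorem 3.2).

Our second result shows that the first condition has the right order.

- For every $A$ there are $c>0$ and examples with $p=\lceil cn^2/\gamma^2\rceil$ in which a fixed fraction of the error remains after $A/(\eta\gamma)$ steps (Theorem 4.1).
- The exponent $2$ cannot be lowered even for one fixed smooth activation (Corollary 4.2).

## 3 Convergence at Quadratic Width

We use the hypotheses of Song et al., giving their bound a name.

**Assumption 3.1.** The activation is twice continuously differentiable. The quantities $|\psi|$, $|\psi'|$, $|\psi''|$, $\|x_i\|$ and $|y_i|$ are at most $K$, where $K\ge1$. Moreover $\lambda_{\min}(\overline G)\ge\gamma>0$.

**Theorem 3.2.** *Under Assumption 3.1 there are constants $C_1,C_2,C$, depending only on $K$, with the following property. Let $\delta\in(0,1)$, $\ell=\log(3/\delta)$ and $\eta\le1/\|\overline G\|$. If*
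$$p\ge\max\Big(C_1\frac{n\Lambda\ell}{\gamma^2},\;\frac{C_2}\delta\Big),$$
*then with probability at least $1-\delta$, for all $t\ge0$ and $r\in[p]$,*
$$\|e(t+1)\|\le\Big(1-\frac{\eta\gamma}4\Big)\|e(t)\|\tag{3.1}$$
*and*
$$\|w_r(t)-w_r(0)\|\le C|b_r|\frac{\sqrt{n\Lambda\ell}}{\gamma\sqrt p},\quad |\beta_r(t)-\beta_r(0)|\le C\frac{n\sqrt\ell}{\gamma\sqrt p},\quad \|\beta(t)-\beta(0)\|\le C\sqrt{\frac{n\ell}\gamma}.\tag{3.2}$$

A step size restriction of this order is implicit in the proof of Song et al. Since $\Lambda\le K^2n$, the first condition in (2.2) implies our width condition.

The gain is larger for well-spread data. Let $x_i\sim N(0,I_d/d)$ be independent with $d\ge2n$, and let $\psi$ be sigmoid or tanh. With high probability the singular values of $X$ lie in $[1/10,2]$. Projecting the features onto linear functions of $w$ gives $\overline G\succeq DXX^\top D$, where $D=\operatorname{diag}(\mathbb E\psi'(w^\top x_i))$. Thus $\gamma$ and $\Lambda$ are constants, and width $O(n)$ replaces $O(n^4\log n)$.

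Song et al. split the effective kernel into a positive part $G$, from the output layer, and an indefinite part $H$, from the hidden layer. They then bound the change in each entry. We keep their decomposition but measure errors relative to $\overline G$, as is common for random features (Avron et al., 2017). Two further ingredients are needed. A Gaussian interpolation inequality shows that a combination of features with small variance also has a small gradient. A chaining argument then shows that the random signs of $\beta(0)$ cancel in $H$ simultaneously for all hidden layers that training could reach.

The same proof covers regularization.

**Theorem 3.3.** *Under Assumption 3.1, let $S_\lambda=\eta\sum_t\lambda(t)$ and suppose $\eta(\|\overline G\|+\lambda(t))\le1$ for all $t$. If*
$$p\ge\max\big(C_1n\Lambda(\ell+S_\lambda^2)/\gamma^2,\;C_2/\delta\big),$$
*then with probability at least $1-\delta$, for all $t\ge0$,*
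$$\|e(t+1)\|\le\Big(1-\frac{\eta\gamma}4-\eta\lambda(t)\Big)\|e(t)\|+\eta\lambda(t)\|y\|.$$

Theorem 4.2 of Song et al. requires (2.2) and $S_\lambda\lesssim\gamma^2\sqrt p/(n^2\sqrt{\log p})$. Here $S_\lambda$ may be of order $\gamma\sqrt p/n$ for any data. Both theorems are proved in Appendix A.

## 4 Slow Convergence below Quadratic Width

Call $(n,\gamma)$ *admissible* if $n$ is a positive multiple of $6$ and $0<\gamma\le\exp(-(\log n)^{2/3})$. This range includes fixed $n$ with $\gamma\to0$, as well as sequences with $\gamma=n^{-o(1)}$.

**Theorem 4.1.** *There is an absolute constant $K$ such that for every $A\ge1$ there is $c_A>0$ with the following property. Let $c\in(0,c_A]$ and $\delta\in(0,1)$, and let $(n,\gamma)$ be admissible with $\gamma\le\gamma_0(A,c,\delta)$. Then there are a $C^\infty$ activation and $n$ data points satisfying Assumption 3.1 such that, for*
$$p=\lceil cn^2/\gamma^2\rceil$$
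*and any $\eta\le1/\|\overline G\|$, with probability at least $1-\delta$,*
$$\|e(t)\|\ge\|e(0)\|/16\qquad\text{for all }t\le A/(\eta\gamma).$$

Taking $A=13$ contradicts (3.1). Larger $A$ rules out any other positive constant in place of $1/4$. The activation here depends on $n/\gamma$, within uniform bounds. This dependence can be removed at a small cost.

**Corollary 4.2.** *Every sequence of admissible pairs with $\gamma\to0$ has a subsequence $(n_k,\gamma_k)$ with the following property. There are a single compactly supported $C^\infty$ activation, data sets satisfying Assumption 3.1 with a common $K$, and widths $p_k=(n_k/\gamma_k)^{2-o(1)}$ such that, for any $\eta\le1/n_k$, with probability at least $1-1/k$,*
$$\|e(t)\|\ge\|e(0)\|/50\qquad\text{for all }t\le k/(\eta\gamma_k).$$

In the construction, the labels have two components, and only a rare group of neurons can fit either one. The error in the first component drives almost all of these neurons out of the region where they respond to the second. This happens for both signs of $b_r$, and before the output weights have had time to grow. The proofs are in Appendix B.

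Freezing the hidden layer avoids the problem. The vectors $\overline G^{-1/2}\psi(Xw_r(0))$ are isotropic and have squared norm at most $K^2n/\gamma$. By the matrix Chernoff bound (Tropp, 2012), their empirical second moment is within $1/10$ of the identity, with probability $1-\delta$, once $p\ge C(n/\gamma)\log(2n/\delta)$. The calculation following (A.9) then gives (3.1) for $b=0$.

## 5 Discussion

The worst-case width at which feedback alignment converges at the rate set by $\gamma$ has order $n^2/\gamma^2$. Up to logarithms, this is the square of the width that suffices without feedback.

The lower bound concerns the rate, and does not exclude slower convergence at smaller widths. It also leaves open the optimal width when $\gamma$ is bounded away from zero, and for particular activations such as tanh.

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*.

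Boopathy, A. and Fiete, I. (2022). How to train your wide neural network without backprop: An input-weight alignment perspective. *ICML*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Caillon, P., Fagnou, E., Delattre, B., and Allauzen, A. (2026). Scaling direct feedback learning with Jacobian alignment guarantees. *ICLR*.

Du, S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.

Garg, S. and Vempala, S. (2022). How and when random feedback works: A case study of low-rank matrix factorization. *AISTATS*.

Girotti, M., Mitliagkas, I., and Gidel, G. (2021). Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

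Lillicrap, T., Cownden, D., Tweed, D., and Akerman, C. (2016). Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 7.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 13.

Nøkland, A. (2016). Direct feedback alignment provides learning in deep neural networks. *NeurIPS*.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.

Oymak, S. and Soltanolkotabi, M. (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 1.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.

Refinetti, M., d'Ascoli, S., Ohana, R., and Goldt, S. (2021). Align, then memorise: The dynamics of learning with feedback alignment. *ICML*.

Robertson, Z. and Koyejo, O. (2024). Implicit regularization in feedback alignment learning mechanisms for neural networks. *ICML*.

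Song, G., Xu, R., and Lafferty, J. (2021). Convergence and alignment of gradient descent with random backpropagation weights. *NeurIPS*. arXiv:2106.06044.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Convergence on Wide Networks

In this appendix $C$ depends only on $K$ and may change between occurrences. Put
$$N=\frac n\gamma,\qquad M=K^2\sqrt{\frac\Lambda\gamma},\qquad R=C_0\sqrt N(\sqrt\ell+S_\lambda),\qquad \kappa=\frac{MR}{\sqrt p}.$$
Since $\gamma\le K^2$ and $\Lambda\le K^2n$, we have $1\le M^2\le CN$ and $n\le CN$.

Given $W(0)$, the vector $f(0)$ is centered Gaussian with $\mathbb E\|f(0)\|^2\le K^2n$. By Gaussian concentration we can fix $C_0=C_0(K)\ge1$ so that, with probability at least $1-\delta/5$,
$$4\big(\|e(0)\|+S_\lambda\|y\|\big)\le\sqrt\gamma\,R.\tag{A.1}$$
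Taking $C_1$ large makes $\kappa$ smaller than any prescribed constant; in particular we assume $\kappa\le1/2$. Note also that $M\sqrt{N\ell/p}\le\kappa$.

For $v\in\mathbb R^n$ define
$$g_v(w)=\sum_iv_i\psi(w^\top x_i),\qquad \|v\|_G^2=v^\top\overline Gv=\mathbb Eg_v^2.$$
Then $\nabla g_v=X^\top\operatorname{diag}(\psi'(Xw))v$ and $\nabla^2g_v=X^\top\operatorname{diag}(v_i\psi''(w^\top x_i))X$. Using $\|v\|\le\|v\|_G/\sqrt\gamma$, we get for every $w$
$$\|\nabla g_v(w)\|\le M\|v\|_G,\qquad\|\nabla^2g_v(w)\|_F\le M\|v\|_G.\tag{A.2}$$
For an array indexed by neurons, write $[z_r]_q=(p^{-1}\sum_r\|z_r\|^q)^{1/q}$. Finally, let $\omega_r=\exp|b_r|$.

### A.1 Concentration Results

The first lemma improves the bound $M^4$ that (A.2) would give. Its proof adapts the classical integration by parts behind the Gagliardo–Nirenberg inequalities (Nirenberg, 1959).

**Lemma A.1.** *If $\|v\|_G\le1$, then $\mathbb E\|\nabla g_v\|^4\le10M^2$.*

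*Proof.* Let $g=g_v$, $F=\|\nabla g\|^2\nabla g$ and $I=\mathbb E\|\nabla g\|^4$. By (A.2), $\|F\|\le M\|\nabla g\|^2$ and $\|\nabla F\|_F\le3M\|\nabla g\|^2$. Lemma C.1(i) and Cauchy–Schwarz give
$$I=\mathbb E\langle\nabla g,F\rangle\le(\mathbb Eg^2)^{1/2}(10M^2I)^{1/2}.\qquad\square$$

**Lemma A.2.** *With probability at least $1-3\delta/5$ over $(W(0),b)$, for all $v,v'$,*
$$[\omega_r^6\nabla g_v(w_r(0))]_4\le C\sqrt M\,\|v\|_G,\tag{A.3}$$
$$\Big|\frac1p\sum_rg_v(w_r(0))g_{v'}(w_r(0))-v^\top\overline Gv'\Big|\le C\kappa\|v\|_G\|v'\|_G.\tag{A.4}$$

*Proof.* Since $p\ge C_2/\delta$, Chebyshev's inequality gives $p^{-1}\sum_r\omega_r^{48}\le C$ with probability at least $1-\delta/5$. Condition on such a $b$. The matrices $A_r=X^\top\operatorname{diag}(\psi'(Xw_r(0)))\overline G^{-1/2}$ are independent, with $\|A_r\|\le M$ and $\|A_r\|_F^2\le CN$. Let
$$Z=\sup_{\|z\|\le1}\frac1p\sum_r\omega_r^{24}\|A_rz\|^4.$$
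The function $\|\cdot\|^4$ is $4M^3$-Lipschitz on the ball of radius $M$. Lemmas A.1 and C.2(iii) therefore give $\mathbb EZ\le CM^2+CM^3\sqrt{N/p}$. Changing $w_r(0)$ changes $Z$ by at most $\omega_r^{24}M^4/p$. By Lemma C.2(ii), with probability at least $1-\delta/5$,
$$Z\le CM^2+CM^3\sqrt{N/p}+CM^4\sqrt{\ell/p}\le CM^2(1+\kappa).$$
This proves (A.3).

Next fix $\|v\|_G=1$. For $k\ge2$, Lemma A.1 and (A.2) give $\mathbb E\|\nabla g_v\|^{2k}\le10M^{2k-2}$. Since $|\mathbb Eg_v|\le1$, Lemma C.1(ii) yields $\mathbb Eg_v^{2k}\le k!\,(CM^2)^{k-1}$. Apply Lemma C.2(i) with $x=C(n+\ell)$ on a $1/4$-net of the $\|\cdot\|_G$ unit sphere with at most $9^n$ points. With probability at least $1-\delta/5$, every point of the net satisfies
$$\big|[g_v(w_r(0))]_2^2-1\big|\le CM\sqrt{(n+\ell)/p}+CM^2(n+\ell)/p\le C\kappa.$$
The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on such a net. This proves (A.4). $\square$

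From now on we assume (A.3) and (A.4).

### A.2 Reachable Hidden Layers

A *control* is a finite sequence $u_0,u_1,\dots$ in $\mathbb R^n$, and its *length* is $\sum_t\|u_t\|_G$. It moves the hidden layer from $W(0)$ according to
$$w_r(t+1)=w_r(t)-\frac{b_r}{\sqrt p}\nabla g_{u_t}(w_r(t)).\tag{A.5}$$
Feedback alignment corresponds to $u_t=\eta e(t)$. Let $\mathcal W(\rho)$ be the set of hidden layers reached by controls of length at most $\rho$. This set depends on $(W(0),b)$ but not on $\beta(0)$.

**Lemma A.3.** *For all $W\in\mathcal W(2R)$ and all $v$,*
$$[\omega_r^4\nabla g_v(w_r)]_4\le C\sqrt M\|v\|_G,\qquad[g_v(w_r)-g_v(w_r(0))]_2\le C\kappa\|v\|_G.$$

*Proof.* Let $a_r(v)=\|\nabla g_v(w_r(0))\|$ and $d_r(t)=\|w_r(t)-w_r(0)\|$. By (A.2),
$$d_r(t+1)\le\Big(1+\frac{|b_r|M\|u_t\|_G}{\sqrt p}\Big)d_r(t)+\frac{|b_r|}{\sqrt p}a_r(u_t).$$
The product of the factors in parentheses is at most $\exp(2\kappa|b_r|)\le\omega_r$. Hence the final displacement satisfies $d_r\le\omega_r^2p^{-1/2}\sum_ta_r(u_t)$. By Minkowski's inequality and (A.3),
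$$[\omega_r^4d_r]_4\le CR\sqrt{M/p}=C\kappa/\sqrt M.$$
Both claims now follow from (A.3), Hölder's inequality and the bounds
$$\|\nabla g_v(w_r)\|\le a_r(v)+M\|v\|_Gd_r,\qquad |g_v(w_r)-g_v(w_r(0))|\le a_r(v)d_r+M\|v\|_Gd_r^2.\qquad\square$$

**Lemma A.4.** *For each $\epsilon\in(0,1]$ there is a subset of $\mathcal W(2R)$ with at most $\exp(Cn\epsilon^{-1}\log(3/\epsilon))$ elements such that every $W\in\mathcal W(R)$ satisfies*
$$[\omega_r(w_r-\tilde w_r)]_4\le C\epsilon/\sqrt M$$
*for some $\widetilde W$ in the subset.*

*Proof.* Take a control of length at most $R$ that reaches $W$. Divide its steps into consecutive blocks $I_j$: start a block with one step, and add steps for as long as its length stays at most $\epsilon R$. Each block is a single step or has length at most $\epsilon R$. Any two consecutive blocks have total length above $\epsilon R$, so there are at most $3/\epsilon$ blocks.

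Round $U_j=\sum_{t\in I_j}u_t$ to a point $\widetilde U_j$ in a fixed $(\epsilon^2R/3)$-net of the $\|\cdot\|_G$ ball of radius $R$. The net can be chosen with at most $(7/\epsilon^2)^n$ points, which gives the stated count. Since $\sum_j\|U_j-\widetilde U_j\|_G\le\epsilon R$, the control $(\widetilde U_j)$ has length at most $2R$. Let $\widetilde W$ be its endpoint.

If $t_j$ is the first step of $I_j$, then
$$w_r(t_{j+1})=w_r(t_j)-\frac{b_r}{\sqrt p}\nabla g_{\widetilde U_j}(w_r(t_j))-\frac{b_r}{\sqrt p}\zeta_{rj},$$
where
$$\zeta_{rj}=\nabla g_{U_j-\widetilde U_j}(w_r(t_j))+\sum_{t\in I_j}\big(\nabla g_{u_t}(w_r(t))-\nabla g_{u_t}(w_r(t_j))\big).$$
The last sum vanishes for a single-step block. For any other block, (A.2) and (A.5) bound its norm by
$$M\epsilon R\max_{t\in I_j}\|w_r(t)-w_r(t_j)\|\le\epsilon\kappa|b_r|\sum_{t\in I_j}\|\nabla g_{u_t}(w_r(t))\|.$$
As in Lemma A.3, errors are amplified by at most $\omega_r$ along the rounded control. Thus
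$$\omega_r\|w_r-\tilde w_r\|\le\frac{\omega_r^4}{\sqrt p}\Big(\sum_j\|\nabla g_{U_j-\widetilde U_j}(w_r(t_j))\|+\epsilon\sum_t\|\nabla g_{u_t}(w_r(t))\|\Big).$$
By Lemma A.3, the $[\cdot]_4$ norm of the right side is at most $C\epsilon R\sqrt{M/p}\le C\epsilon/\sqrt M$. $\square$

**Lemma A.5.** *With probability at least $1-\delta/5$ over $\beta(0)$, for all $W,W'\in\mathcal W(R)$ and all $v,v'$,*
$$\Big|\frac1p\sum_r\beta_r(0)\,b_r\langle\nabla g_v(w_r),\nabla g_{v'}(w_r')\rangle\Big|\le C\kappa\|v\|_G\|v'\|_G.$$

*Proof.* Consider the arrays $z_r=b_r\langle\nabla g_v(w_r),\nabla g_{v'}(w'_r)\rangle$ with $\|v\|_G,\|v'\|_G\le1$. Lemma A.3 and Hölder's inequality give
$$[z_r]_2\le CM.\tag{A.6}$$
Replace $v$ by a point $\tilde v$ of an $\epsilon$-net of the unit ball, and $W$ by the layer $\widetilde W$ of Lemma A.4. Then
$$[\omega_r(\nabla g_v(w_r)-\nabla g_{\tilde v}(\tilde w_r))]_4\le[\omega_r\nabla g_{v-\tilde v}(w_r)]_4+M[\omega_r(w_r-\tilde w_r)]_4\le C\epsilon\sqrt M.$$
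Do the same for $(v',W')$. By Hölder's inequality and Lemma A.3, the set of arrays is covered by $\exp(Cn\epsilon^{-1}\log(3/\epsilon))$ balls of $[\cdot]_2$ radius $CM\epsilon$. This set is independent of $\beta(0)$, so Lemma C.2(iv) gives
$$\sup_z\frac{|\beta(0)^\top z|}p\le\frac{CM}{\sqrt p}\Big(\int_0^1\sqrt{n\epsilon^{-1}\log(3/\epsilon)}\,d\epsilon+\sqrt\ell\Big)\le C\kappa.\qquad\square$$

### A.3 Proof of Theorems 3.2 and 3.3

The bound (A.1) and the conclusions of Lemmas A.2 and A.5 hold together with probability at least $1-\delta$. Put $u_t=\eta e(t)$. Following the idea of Oymak and Soltanolkotabi (2020), we track the error together with a path length, and prove by induction that
$$\|e(t)\|+\frac{\sqrt\gamma}4\sum_{s<t}\|u_s\|_G\le\|e(0)\|+\eta\|y\|\sum_{s<t}\lambda(s).\tag{A.7}$$
This is trivial for $t=0$. Suppose it holds at $t$. Since
$$\|u_t\|_G\le\eta\|\overline G\|^{1/2}\|e(t)\|\le\|e(t)\|/\sqrt\gamma,$$
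(A.1) gives $\sum_{s\le t}\|u_s\|_G\le R$. For $\tau\in[0,1]$, the layer $W^\tau=(1-\tau)W(t)+\tau W(t+1)$ is reached by the control $(u_0,\dots,u_{t-1},\tau u_t)$. Hence it belongs to $\mathcal W(R)$.

We can write $\beta(t)=\pi_t\beta(0)+\tilde\beta$, where $\pi_t\in[0,1]$ and $|\tilde\beta_r|\le p^{-1/2}\sum_{s<t}|g_{u_s}(w_r(s))|$. By (A.4) and Lemma A.3,
$$[\tilde\beta_r]_2\le CR/\sqrt p=C\kappa/M.\tag{A.8}$$

Let $\theta=1-\eta\lambda(t)$. For every $v$, the updates (2.1) give the exact identity
$$
\begin{aligned}
v^\top\big(f(t+1)-\theta f(t)\big)={}&-\frac1p\sum_rg_v(w_r(t+1))\,g_{u_t}(w_r(t))\\
&-\theta\int_0^1\frac1p\sum_r\beta_r(t)b_r\langle\nabla g_v(w_r^\tau),\nabla g_{u_t}(w_r(t))\rangle\,d\tau.
\end{aligned}
$$
By (A.4) and Lemma A.3, the first average is within $C\kappa\|v\|_G\|u_t\|_G$ of $v^\top\overline Gu_t$. The integrand is at most $C\kappa\|v\|_G\|u_t\|_G$ in absolute value. For the part $\pi_t\beta(0)$ this is Lemma A.5, and for $\tilde\beta$ it follows from (A.6) and (A.8).

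Choose $C_1$ so large that these errors total at most $\|v\|_G\|u_t\|_G/10$. Writing $e=e(t)$, we obtain
$$e(t+1)=\theta e-\eta(\overline Ge+\rho)-\eta\lambda(t)y,\qquad|v^\top\rho|\le\tfrac1{10}\|v\|_G\|e\|_G\ \text{ for all }v.\tag{A.9}$$
In particular $\|\overline Ge+\rho\|\le1.1\|\overline G\|^{1/2}\|e\|_G$. Since $\eta\|\overline G\|\le\theta$,
$$\|\theta e-\eta(\overline Ge+\rho)\|^2\le\theta^2\|e\|^2-(1.8-1.21)\,\theta\eta\|e\|_G^2\le\theta^2\|e\|^2-\tfrac12\theta\eta\|e\|_G^2.$$
Taking square roots and using $\|e\|_G\ge\sqrt\gamma\|e\|$ gives
$$\|e(t+1)\|\le\theta\|e(t)\|-\frac{\sqrt\gamma}4\|u_t\|_G+\eta\lambda(t)\|y\|.$$
This proves (A.7) at $t+1$. It also proves both contraction inequalities, because $\|u_t\|_G\ge\eta\sqrt\gamma\|e(t)\|$.

Finally let $\lambda\equiv0$. The three bounds in (3.2) follow from $\sum_t\|u_t\|_G\le R$, using respectively (A.2), the inequality $|g_v|\le K\sqrt N\|v\|_G$, and (A.8). $\square$

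## Appendix B: Slow Convergence on Narrower Networks

We keep the notation $N=n/\gamma$ and $g_v$; other symbols are defined afresh. Limits are taken as $\gamma\to0$ with $A$ and $c$ fixed, uniformly in admissible $n$, in $\eta$ and in time.

We write $O^*(z)$ for a quantity of size at most $z\exp(C\sqrt{\log N})$, where $C=C(A,c)$. Admissibility gives $\sqrt{\log N}=O((\log(1/\gamma))^{3/4})$. Hence $O^*(\gamma^a)=o(1)$ for every fixed $a>0$.

### B.1 The Construction

**Data.** Let the pairs $(a_i,v_i^{(2)})$ run $n/6$ times through the list
$$(1,1),\ (-\tfrac12,1),\ (-\tfrac12,1),\ (-1,-1),\ (\tfrac12,-1),\ (\tfrac12,-1),$$
and let $v^{(1)}$ be the all-ones vector. The vectors $a,v^{(1)},v^{(2)}$ are orthogonal. Let $\Pi$ be the orthogonal projection onto $\{v^{(1)},v^{(2)}\}^\perp$, and set
$$\sigma=\gamma^{1/3},\qquad X=[\,a\ \ \sigma\Pi\,]\in\mathbb R^{n\times(n+1)},\qquad y=v^{(1)}+\tfrac14v^{(2)}.$$
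Then $\Pi X=X$, $XX^\top\succeq\sigma^2\Pi$, $n/2\le\|X\|^2\le n$ and $\|x_i\|^2\le2$. We write weight vectors as $w=(w_0,\tilde w)\in\mathbb R\times\mathbb R^n$.

**Activation.** Let $B_1(\xi)=\exp(-\xi^2/(1-\xi^2))$ on $(-1,1)$, and $B_1=0$ elsewhere. Fix a nonzero smooth $B_2$, supported in $J=[-2/3,-1/3]$, with $0\le B_2\le1$ and $|B_2'|\le B_1'$ on $J$. Fix a smooth compactly supported $\chi$ with $\chi(z)=z$ on $[-2,2]$. For $L\ge2$, put $h=1/L$ and $\xi(z)=(|z|-L)/h$, and define
$$\psi(z)=h\chi(hz)+3\nu h^2\big(B_1(\xi(z))+\operatorname{sgn}(z)B_2(\xi(z))\big).$$
We take $\nu=1$ for Theorem 4.1 and $\nu=\exp(-L)$ for Corollary 4.2, and treat both cases together.

We have $|\psi|\le Ch$, and $\psi',\psi''$ are bounded by absolute constants. The first term of $\psi$ equals $h^2z$ on $[-2L,2L]$. For $|z|\le1.6L$ and large $L$, only the points with $|a_i|=1$ can meet the bumps, so
$$\frac1n\sum_iv_i^{(j)}\psi(a_iz)=\nu h^2\operatorname{sgn}(z)^{j-1}B_j(\xi(z)),\qquad j=1,2.\tag{B.1}$$

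**Parameters.** Call $w$ *active* if $|\xi(w_0)|\le2$ and *passive* otherwise. Let $q$ be the probability that a standard Gaussian vector is active. Conditionally on this event, $\operatorname{sgn}(w_0)$ is a uniform sign independent of $\xi(w_0)$. The density of $\xi(w_0)$ is then proportional to $\exp(-\xi-h^2\xi^2/2)$ on $[-2,2]$, so it lies between two positive absolute constants.

With an absolute constant $C_*$ fixed in Lemma B.1, choose $L$ and $p$ so that
$$q\nu^2h^4=C_*/N,\qquad p=\lceil c\nu^2N^2\rceil.$$
The function $q\nu^2h^4$ is continuous in $L$ and has logarithm $-L^2/2+O(L)$. So $L$ exists for small $\gamma$, and $L^2=(2+o(1))\log N$. Consequently $L$ and $1/\nu$ are $O^*(1)$, while $nq$ and $n/\sqrt p$ are $O^*(\gamma)$. Also $pq\to\infty$.

Let
$$\mathcal E=\{w:\ |w_0|\le1.5L,\ \|\tilde w\|_\infty\le3L,\ \|\Pi\tilde w\|_\infty\le3L\}.$$
Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le N^{-9/4+o(1)}=o(1/p)$. On $\mathcal E$ we have $w^\top x_i=a_iw_0+O^*(\sigma)$.

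**Lemma B.1.** *For a suitable $C_*$ and small $\gamma$, we have $\mathbb E[g_v^2\mathbf 1_{\mathcal E}]\ge2\gamma\|v\|^2$ for all $v$. Moreover $\|\overline G\|\ge(1-o(1))h^4\|X\|^2$.*

*Proof.* Write $\|v\|_{\mathcal E}^2=\mathbb E[g_v^2\mathbf 1_{\mathcal E}]$. For passive $w\in\mathcal E$ we have $g_v(w)=h^2w^\top X^\top v$. The remaining $w$ have probability $o(1)$, so Cauchy–Schwarz gives
$$\|v\|_{\mathcal E}\ge(1-o(1))h^2\|X^\top v\|\ge(1-o(1))h^2\sigma\|\Pi v\|.\tag{B.2}$$
This proves the second claim.

Now write $v=\Pi v+\alpha_1v^{(1)}+\alpha_2v^{(2)}$. For active $w\in\mathcal E$, (B.1) gives
$$g_v(w)=n\nu h^2\big(\alpha_1B_1+\operatorname{sgn}(w_0)\alpha_2B_2\big)(\xi(w_0))+O^*(\sigma n\|\alpha\|)+O(\sqrt n\|\Pi v\|).$$
The two bump terms are orthogonal because the sign is uniform. Hence, for an absolute $c_0>0$,
$$\|v\|_{\mathcal E}\ge c_0\sqrt{C_*\gamma}\,\|v-\Pi v\|-O^*(\sqrt\gamma)\|\Pi v\|.$$
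By (B.2), $O^*(\sqrt\gamma)\|\Pi v\|=o(\|v\|_{\mathcal E})$. With $C_*=4/c_0^2$ we get $2\sqrt\gamma\|v\|\le(1+o(1))\|v\|_{\mathcal E}$. $\square$

Thus Assumption 3.1 holds with an absolute $K$.

### B.2 A Reduced System

Classify neurons as active or passive by their initial weights. Let $m$ be the number of active neurons, and put
$$\epsilon_r=\operatorname{sgn}(w_{r0}(0)),\quad\mu=\nu h^4m/\sqrt p,\quad T=A/\sqrt c,\quad A'=3C_*A,\quad U=2A'+4.$$
A *signal* is a step function $u=(u_1,u_2)$ on $[0,T]$ with $|u_1|+|u_2|\le U$. For each active neuron it defines
$$\dot\xi_r=b_r\big(u_1B_1'(\xi_r)+\epsilon_ru_2B_2'(\xi_r)\big),\qquad\dot\theta_r=u_1B_1(\xi_r)+\epsilon_ru_2B_2(\xi_r),\tag{B.3}$$
with $\xi_r(0)=\xi(w_{r0}(0))$ and $\theta_r(0)=0$. Each $\xi_r$ stays in $[-2,2]$. The reduced outputs are
$$F_j(\tau)=\frac\mu m\sum_{r\text{ active}}\epsilon_r^{j-1}\theta_r(\tau)B_j(\xi_r(\tau)).$$

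On $(-1,0)$ let $\zeta(\xi)=\int_{-1/2}^\xi dx/B_1'(x)$. Given $S>0$, call an active neuron *slow* if $\xi_r(0)\in(-1,0)$ and
$$|b_r|S/2\le|\zeta(\xi_r(0))|+\max_J|\zeta|.$$
Because $\xi_r(0)$ has a bounded density, the probability of this event tends to zero as $S\to\infty$, uniformly in $L$. Fix $S=S(A)$ so that it is at most $1/(64UA')$. Then fix $c_A\le1$ with $3C_*\sqrt{c_A}\,US\le1/32$.

**Lemma B.2.** *With probability $1-o(1)$, all of the following hold.*

1. *For all $r$, $w_r(0)\in\mathcal E$ and $|b_r|,|\beta_r(0)|\le3L$.*
2. *We have $pq/2\le m\le2pq$, and at most $m/(32UA')$ active neurons are slow.*
3. *We have $\|p^{-1}W(0)^\top W(0)-I\|\le h$, $|b^\top\beta(0)|\le hp$, $\|b\|^2\le2p$ and $\|f(0)\|\le\sqrt n/2$.*
4. *Uniformly over signals, $\tau\le T$ and $j=1,2$,*
$$\frac1{\sqrt p}\sum_{r\text{ active}}\beta_r(0)\epsilon_r^{j-1}B_j(\xi_r(\tau))=O^*(\sigma).$$

*Proof.* Item 1 is a union bound. Item 2 follows from Chebyshev's inequality and $pq\to\infty$. Item 3 follows from Lemma C.2(v), Chebyshev's inequality and $\mathbb E\|f(0)\|^2\le Ch^2n$.

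For item 4, condition on $(W(0),b)$ satisfying the relevant parts of items 1 and 2. We may take $\tau=T$, by setting the signal to zero after $\tau$. Give signals the distance $\sup_\tau\|\int_0^\tau(u-u')\|$. Their integrals are $U$-Lipschitz, so there is a $\sigma$-net with $\exp(O(1/\sigma))$ elements.

Let $V=(B_1',\epsilon_rB_2')$. The solutions for two signals satisfy
$$\xi_r(\tau)-\xi_r'(\tau)=b_r\int_0^\tau(u-u')\cdot V(\xi_r)+b_r\int_0^\tau u'\cdot\big(V(\xi_r)-V(\xi_r')\big).$$
If the signals are within distance $\sigma$, integration by parts bounds the first term by $O^*(\sigma)$. Grönwall's inequality costs a factor $\exp(O(L))=O^*(1)$. Passing to the net therefore changes the sum in item 4 by $O^*(\sigma m/\sqrt p)=O^*(\sigma)$ when item 1 holds.

For a fixed signal, the sum is a centered Gaussian with variance at most $m/p=O^*(\gamma)$. With probability $1-o(1)$, its largest absolute value over the net is $O^*(\sqrt{\gamma/\sigma})=O^*(\sigma)$. $\square$

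We work on this event from now on. It gives $\mu\le3C_*\sqrt c$, and so
$$\mu T\le A',\qquad\mu US\le1/32.\tag{B.4}$$

**Lemma B.3.** *Let $T'\le T$, and suppose that a signal satisfies*
$$|u_1-1+F_1|\le\tfrac1{32},\qquad|u_2-\tfrac14+F_2|\le\tfrac1{32}\qquad\text{on }[0,T').$$
*Then $-1/16\le F_1\le2A'+1/16$ and $|F_2|\le1/32$ on $[0,T']$.*

*Proof.* Since $|\theta_r(\tau)|\le U\tau$, (B.4) gives $|F_j|\le1/32$ for $\tau\le S$. We may therefore assume $T'>S$, and then $u_1-|u_2|\ge1/2$ on $[0,S]$.

The points $-1$ and $0$ are stationary for $\xi_r$ under every signal. A neuron between them satisfies, on $[0,S]$,
$$\operatorname{sgn}(b_r)\frac d{d\tau}\zeta(\xi_r)=|b_r|\Big(u_1+\epsilon_ru_2\frac{B_2'}{B_1'}(\xi_r)\Big)\ge\frac{|b_r|}2.$$
If it is not slow, then $\operatorname{sgn}(b_r)\zeta(\xi_r(S))>\max_J|\zeta|$. Let $\Phi_s$ be the flow of the vector field $B_1'$. It follows that the half-orbit $\{\Phi_{b_rs}(\xi_r(S)):s\ge0\}$ misses $J$. The same is true for neurons that start outside $(-1,0)$.

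Put $\Sigma(\tau)=\int_S^\tau u_1$. Let $\tau_1\le T'$ be the largest time such that $\Sigma\ge0$ on $[S,\tau_1]$. On this interval, uniqueness of solutions shows that every neuron that is not slow satisfies
$$\xi_r(\tau)=\Phi_{b_r\Sigma(\tau)}(\xi_r(S))\notin J,$$
$$\theta_r(\tau)-\theta_r(S)=\int_0^{\Sigma(\tau)}B_1\big(\Phi_{b_rs}(\xi_r(S))\big)\,ds\in[0,\Sigma(\tau)].$$
The slow neurons contribute at most $\mu UT/(32UA')\le1/32$ in absolute value to each $F_j$. Hence, on $[S,\tau_1]$,
$$|F_2|\le\tfrac1{32},\qquad-\tfrac1{16}\le F_1\le\tfrac1{16}+\mu\Sigma.$$
The lower bound on $F_1$ gives $u_1\le2$, so $\mu\Sigma\le2A'$.

If $\tau_1<T'$, then $\Sigma(\tau_1)=0$ and $F_1(\tau_1)\le1/16$. By continuity of $F_1$, we would have $u_1>0$ just after $\tau_1$, contradicting maximality. Thus $\tau_1=T'$. $\square$

### B.3 Proof of Theorem 4.1

Decompose the error of the actual algorithm as
$$e(s)=\Pi e(s)-u_1[s]\,v^{(1)}-u_2[s]\,v^{(2)},$$
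and put $\Delta=\nu\eta n/\sqrt p$. By Lemma B.1, $\eta h^4\|X\|^2\le1+o(1)$, so $\Delta=O^*(1/N)$. For $t\le A/(\eta\gamma)$ we have $t\Delta\le T$.

We prove the following statements by induction for $s\le A/(\eta\gamma)$.

- **(a)** We have $|u_1[s]|+|u_2[s]|\le U$ and $\|\Pi e(s)\|\le\sqrt n$.
- **(b)** Each passive neuron has $\|w_r(s)-w_r(0)\|+|\beta_r(s)-\beta_r(0)|\le h/4$.
- **(c)** Each active neuron has $|\xi(w_{r0}(s))|\le3$ and $\operatorname{sgn}(w_{r0}(s))=\epsilon_r$.

They hold at $s=0$. Suppose they hold for all $s<t$, where $t\le A/(\eta\gamma)$.

The update of a neuron is linear in the error, and a component $z$ of the error contributes
$$O^*\big(\eta\sqrt{n/p}\,\|z\|\big).\tag{B.5}$$
By (a), each of the first $t$ steps moves each neuron by $O^*(\Delta)$, and the total movement is $O^*(1)$. Thus, for $s\le t$,
$$\beta_r(s)=O^*(1),\qquad w_r(s)^\top x_i=a_iw_{r0}(s)+O^*(\sigma).\tag{B.6}$$
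Since a single step is so small, the signs in (c) are unchanged at time $t$, and (b) holds at time $t$ with $h/3$ in place of $h/4$. Through time $t$, therefore, all preactivations of passive neurons lie where $\psi(z)=h^2z$.

*Step 1: the component $\Pi e$ is negligible.* In step $s<t$, the passive neurons change the output by exactly $-\eta h^4XQ(s)X^\top e(s)$, where
$$Q(s)=\frac1p\sum_{r\text{ passive}}\big(w_r(s)w_r(s)^\top+b_r\beta_r(s+1)I\big).$$
We have $\|Q(s)-I\|=o(1)$ by Lemma B.2. Indeed, omitting the active neurons changes the initial average by $O^*(nq)=o(1)$, and the movement of the passive neurons changes it by $O(h)$.

The active neurons change the output by $O^*(m\sqrt{n/p}\,\Delta)=O^*(\eta\gamma\sqrt n)$. The symmetric matrix $\eta h^4XQ(s)X^\top$ vanishes on $\ker\Pi$, and its other eigenvalues lie in $[\eta h^4\sigma^2/2,\,3/2]$. Hence
$$\|\Pi e(s+1)\|\le(1-\eta h^4\sigma^2/2)\|\Pi e(s)\|+O^*(\eta\gamma\sqrt n).$$
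Since $\|\Pi e(0)\|\le\sqrt n/2$ and $\gamma=\sigma^3$, this yields
$$\|\Pi e(t)\|\le\big(\tfrac12+O^*(\sigma)\big)\sqrt n\le\sqrt n,\qquad\eta\sum_{s<t}\|\Pi e(s)\|=O^*(\sqrt n/\sigma^2).$$
By (B.5), the contributions of $\Pi e$ to the updates of any neuron have total size $O^*(\gamma/\sigma^2)=O^*(\sigma)$. Passive neurons depend on the error only through $X^\top e=X^\top\Pi e$. This proves (b) at time $t$.

*Step 2: active neurons follow the reduced system.* Define a signal by $u(\tau)=u[s]$ on $[s\Delta,(s+1)\Delta)$ for $s<t$, and $u=0$ afterward.

In the updates of $(w_{r0},\beta_r)$, drop $\Pi e$ and replace $w_r^\top x_i$ by $a_iw_{r0}$. By Step 1 and (B.6), the errors so introduced have total size $O^*(\sigma)$. By (B.1) and its derivative, what remains is the Euler scheme with step $\Delta$ for (B.3), in the variables $\xi(w_{r0})$ and $(\beta_r-\beta_r(0))/h^2$.

The Euler truncation errors total $O^*(\Delta)$, and the vector field has Lipschitz constant $O(L)$. Grönwall's inequality gives, for $s\le t$,
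$$\xi(w_{r0}(s))=\xi_r(s\Delta)+O^*(\sigma),\qquad\beta_r(s)=\beta_r(0)+h^2\theta_r(s\Delta)+O^*(\sigma).\tag{B.7}$$
This proves (c) at time $t$.

*Step 3: the second component of the labels is not fitted.* The passive outputs lie in the column space of $X$, which is orthogonal to both $v^{(j)}$. Combining (B.1), (B.6), (B.7) and $m/\sqrt p=O^*(1)$, we get for $s\le t$
$$\frac{f(s)^\top v^{(j)}}n=\frac{\nu h^2}{\sqrt p}\sum_{r\text{ active}}\big(\beta_r(0)+h^2\theta_r(s\Delta)\big)\epsilon_r^{j-1}B_j(\xi_r(s\Delta))+O^*(\sigma).$$
By item 4 of Lemma B.2, this equals $F_j(s\Delta)+o(1)$. Therefore
$$u_1[s]=1-F_1(s\Delta)+o(1),\qquad u_2[s]=\tfrac14-F_2(s\Delta)+o(1).$$
Each $F_j$ varies by $O^*(\Delta)=o(1)$ between grid points, so Lemma B.3 applies with $T'=t\Delta$. It gives
$$|u_1[t]|\le2A'+2,\qquad\tfrac18\le u_2[t]\le\tfrac38.$$
This proves (a) at time $t$ and completes the induction.

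We conclude that, with probability $1-o(1)$,
$$\|e(t)\|\ge\sqrt n/8\quad\text{for all }t\le A/(\eta\gamma),\qquad\|e(0)\|\le2\sqrt n.\tag{B.8}$$
The bounds at $t=0$ follow directly from $\|f(0)\|\le\sqrt n/2$. Taking $\nu=1$ proves the theorem. $\square$

### B.4 Proof of Corollary 4.2

For the $k$-th example, use the construction with $\nu=\exp(-L)$, $A=k$ and $c=c_k$. Take the pair $(n_k,\gamma_k)$ far enough along the sequence that (B.8) holds with probability at least $1-1/k$, and that $L_k\ge1/c_k$. Then $p_k=(n_k/\gamma_k)^{2-o(1)}$. Every $\eta\le1/n_k$ is allowed, because $\|\overline G\|\le Ch_k^2n_k$.

Multiplying the inputs by $h_k^2$ and replacing $\psi(z)$ by $\psi(z/h_k^2)$ changes neither $\overline G$ nor the dynamics. On $[-2h_k,2h_k]$ the rescaled activation is $z+\phi_k(z)$, where $\phi_k$ is supported in $\{z:\ ||z|-h_k|\le h_k^3\}$. The $j$-th derivative of $\phi_k$ is $O_j(L_k^{3j}\exp(-L_k))$.

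On the event of Lemma B.2, and while $\eta t\le k/\gamma_k$, the weights stay in a fixed bounded set and all rescaled preactivations stay in $[-1.6h_k,1.6h_k]$. By the discrete Grönwall inequality there is $\varepsilon_k\in(0,1]$, independent of $\eta$, with the following property. Any activation within $\varepsilon_k$ of $z+\phi_k(z)$ in $C^1[-2h_k,2h_k]$ produces errors within $\sqrt{n_k}/16$ of the original ones over this period. Lemma B.1 involves only preactivations in this interval, so after decreasing $\varepsilon_k$, any such activation also has $\lambda_{\min}(\overline G)\ge\gamma_k$.

Choose the pairs successively so that, for $k\ge2$, also $L_k\ge10L_{k-1}$ and $\|\phi_k\|_{C^k}\le2^{-k}\min_{j<k}\varepsilon_j$. Then $\psi=\chi+\sum_k\phi_k$ is smooth and compactly supported. On $[-2h_k,2h_k]$ the earlier bumps vanish, and the later ones have total $C^1$ norm at most $\varepsilon_k$. So (B.8) gives $\|e(t)\|\ge\sqrt{n_k}/16$ and $\|e(0)\|\le3\sqrt{n_k}$ for this one activation. $\square$

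## Appendix C: Technical Lemmas

The following standard results are used above. Here $C$ is an absolute constant.

**Lemma C.1.** *Let $w\sim N(0,I_d)$, and let $g:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\to\mathbb R^d$ be bounded $C^1$ functions with bounded derivatives.*

(i) (Nualart, 2006, Section 1.3.) *With $D^*F=w^\top F-\operatorname{div}F$,*
$$\mathbb E\langle\nabla g,F\rangle=\mathbb E[g\,D^*F],\qquad\mathbb E(D^*F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|_F^2.$$

(ii) (Pisier, 1986.) *For integers $k\ge1$,*
$$\mathbb E|g-\mathbb Eg|^{2k}\le(\pi/2)^{2k}(2k-1)!!\;\mathbb E\|\nabla g\|^{2k}.$$

**Lemma C.2** (Boucheron et al., 2013; Vershynin, 2018). *Let $x>0$.*

(i) (Bernstein.) *If $Y_1,\dots,Y_p\ge0$ are i.i.d. with $\mathbb EY_1^k\le k!\,V^{k-1}$ for all $k\ge2$, then their average is within $C(\sqrt{Vx/p}+Vx/p)$ of its mean with probability at least $1-2\exp(-x)$.*

(ii) (Bounded differences.) *Suppose a function of independent variables changes by at most $c_r$ when the $r$-th variable changes. Then it exceeds its mean by more than $(x\sum_rc_r^2/2)^{1/2}$ with probability at most $\exp(-x)$.*

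(iii) (Contraction.) *Let $A_r$ be independent random matrices with $\|A_r\|\le M$, and let $\varphi_r$ be $l_r$-Lipschitz on the ball of radius $M$. Then*
$$\mathbb E\sup_{\|z\|\le1}\sum_r\big(\varphi_r(A_rz)-\mathbb E\varphi_r(A_rz)\big)\le C\Big(\sum_rl_r^2\,\mathbb E\|A_r\|_F^2\Big)^{1/2}.$$
This follows from Gaussian symmetrization and the Sudakov–Fernique comparison with $\sum_rl_r\langle\Xi_r,A_rz\rangle$, where the $\Xi_r$ are independent standard Gaussian vectors.

(iv) (Dudley's bound with Gaussian concentration.) *Let $\mathcal Z\subset\mathbb R^p$ contain $0$, lie in the centered ball of radius $D$, and have Euclidean covering numbers $\mathcal N(\epsilon)$. For $\beta\sim N(0,I_p)$, with probability at least $1-2\exp(-x)$,*
$$\sup_{z\in\mathcal Z}|\beta^\top z|\le C\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+CD\sqrt x.$$

(v) (Gaussian matrices.) *For $p\ge d$, all singular values of a $p\times d$ standard Gaussian matrix are within $\sqrt d+\sqrt{2x}$ of $\sqrt p$ with probability at least $1-2\exp(-x)$.*
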